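\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=70pt]{geometry}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\I}{\mathcal{I}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\bdd}{\mathsf{B}}
\newcommand{\zdd}{\mathsf{Z}}
\DeclareMathOperator{\pw}{pw}
\DeclareMathOperator{\cl}{cl}

\title{Short proofs on the sizes of decision diagrams for matroids}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Emoto, Iwamasa, and Minato compared the sizes of the binary decision diagrams (BDDs) and zero-suppressed binary decision diagrams (ZDDs) of a matroid, and bounded their widths for uniform, partition, and nested matroids.
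We give shorter proofs of their three main theorems.
First, all the size relations are read from one deletion--contraction table with three rows.
Second, the width bounds follow from Hall's theorem, the monotonicity of closure, and one exchange argument.
The bounds for partition and nested matroids are obtained for all direct sums of nested matroids.
The same method shows that the class of lattice path matroids is strongly pigeonhole.
\end{abstract}
\begin{quote}
\textbf{Keywords:} Decision diagram, Matroid minor, Nested matroid, Pathwidth
\end{quote}

\section{Introduction}

A \emph{matroid} $M$ on a finite set $E=E(M)$ is given by a nonempty family $\I(M)\subseteq 2^E$ of \emph{independent sets}.
This family is closed under taking subsets, and a smaller member can always be enlarged within the family by an element of a larger one.
Its maximal members form the family $\B(M)$ of \emph{bases}, and their complements are the bases of the \emph{dual} $M^*$.
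The \emph{rank} $r_M(X)$ is the largest size of an independent subset of $X$, and $r(M)$ stands for $r_M(E)$.

Fix a total order $e_1\prec\dots\prec e_n$ on $E$, and put $E_i=\{e_1,\dots,e_i\}$.
A family $\F\subseteq 2^E$ can then be stored as a \emph{binary decision diagram} (BDD) $\bdd(\F)$~\cite{Bryant} or as a \emph{zero-suppressed binary decision diagram} (ZDD) $\zdd(\F)$~\cite{Minato}.
Both are compressed forms of the decision tree that reads $e_1,\dots,e_n$ in turn (see Section~\ref{sec:dd}).
The \emph{$i$th width} of a diagram, for $0\le i<n$, counts its nodes labeled $e_{i+1}$.
The sum of these numbers is the \emph{size}, and their maximum is the \emph{width}.

Taking $\F=\I(M)$ or $\F=\B(M)$ gives four \emph{diagrams for $M$}.
Emoto, Iwamasa, and Minato~\cite{EIM} proved three main theorems about them.
This paper reproves all three, assuming only the textbook facts in Section~\ref{sec:prelim} and Hall's theorem.

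\subsection*{Our contribution}

Section~\ref{sec:relations} treats the relations between the sizes.
We write $|\mathsf{D}|$ for the size of a diagram $\mathsf{D}$.

\begin{theorem}[{\cite[Theorem 1.3]{EIM}}]\label{thm:size}
Every matroid $M$ and every total order on $E(M)$ satisfy the following:
\begin{itemize}
\item $|\zdd(\B(M))|\le|\bdd(\B(M))|$ and $|\bdd(\I(M))|\le|\bdd(\B(M))|$.
\item $|\bdd(\B(M))|=|\bdd(\B(M^*))|$.
\item $|\zdd(\I(M))|=|\zdd(\B(M))|=|\bdd(\I(M^*))|$.
\end{itemize}
\end{theorem}

The proof in~\cite{EIM} makes four separate comparisons.
Two of them follow the path of a lexicographically extremal basis and apply basis exchange to a second extremal basis.
We instead count the nodes of all four diagrams at once, without looking at paths.

Section~\ref{sec:width} treats the widths.
The \emph{connectivity function} and the \emph{pathwidth} of $M$ are
\[
\lambda_M(S)=r_M(S)+r_M(E\setminus S)-r(M),
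\qquad
\pw(M)=\min_{\preceq}\ \max_{0\le i\le n}\lambda_M(E_i),
\]
where the minimum runs over all total orders on $E$.

\begin{theorem}[{\cite[Theorem 1.4]{EIM}}]\label{thm:width}
In every total order, the $i$th width of each diagram for $M$ is at most
\begin{itemize}
\item $1$ if $M$ is free,
\item $\lambda_M(E_i)+1$ if $M$ is uniform,
\item $2^{\lambda_M(E_i)}$ if $M$ is a partition matroid or a nested matroid
\end{itemize}
(proved by Corollary~\ref{cor:width}).
\end{theorem}

\begin{theorem}[{\cite[Theorem 1.5]{EIM}}]\label{thm:pw}
If $M$ is a partition matroid or a nested matroid, then in some total order all four diagrams for $M$ have width at most $\pw(M)+1$ (proved by Theorem~\ref{thm:good}).
\end{theorem}

The longest step in~\cite{EIM} is the nested case of Theorem~\ref{thm:width}.
It uses the description of nested matroids by the Gale order, shows that minors inherit this description, and computes the Gale bases of single-element deletions and contractions case by case.
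The outcome is that the Gale basis of each minor lies between two fixed sets.
We keep the idea of trapping a set between two others.
The trapping, however, holds in every matroid simply because closure is monotone (Lemma~\ref{lem:profile}), so none of those preparations is needed.
The same lemma covers uniform matroids and half of Theorem~\ref{thm:pw}.
The other half is one inequality (Lemma~\ref{lem:pw}), which replaces the explicit calculations of widths in the two classes.

Section~\ref{sec:lpm}, on lattice path matroids, is a by-product and is not used for these theorems.

\section{Preliminaries}\label{sec:prelim}

An \emph{initial segment} of a totally ordered set consists of its first $i$ elements for some $i\ge0$.
A \emph{final segment} is the complement of an initial segment.

\subsection{Matroids}

We drop the subscript $M$ when no confusion can arise.
The \emph{closure} $\cl(X)=\{e\in E: r(X\cup\{e\})=r(X)\}$ is monotone in $X$, and $\lambda$ is nonnegative.

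Let $S\subseteq E$ and $T=E\setminus S$.
For $X\subseteq S$, let $M_X$ be the matroid on $T$ obtained by contracting $X$ and deleting $S\setminus X$.
These matroids are the \emph{minors of $M$ on $T$}.
We denote their number by $\mu_M(S)$, counting equal minors once but not identifying isomorphic ones.
We use the following standard facts (see~\cite[Chapters 2--4]{Oxley}).
\begin{description}
\item[(M1)] The rank of $Y\subseteq T$ in $M_X$ is $r(X\cup Y)-r(X)$.
Replacing $X$ by a maximal independent subset does not change $M_X$.
If $X$ is independent, then $\I(M_X)=\{Y\subseteq T: X\cup Y\in\I(M)\}$.
\item[(M2)] Let $e$ be an element of a matroid $N$.
It is a \emph{loop} if it lies in no basis and a \emph{coloop} if it lies in all bases.
In these two cases $N\setminus e=N/e$, and otherwise these minors have different ranks.
The independent sets of $N$ avoiding $e$ are those of $N\setminus e$, and the same holds for bases unless $e$ is a coloop.
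Unless $e$ is a loop, the independent sets (resp.\ bases) containing $e$ arise by adding $e$ to those of $N/e$.
\item[(M3)] The map $N\mapsto N^*$ is a bijection from the minors of $M$ on $T$ to those of $M^*$ on $T$.
It exchanges loops with coloops and deletion with contraction.
\item[(M4)] In a direct sum $M=M_1\oplus\dots\oplus M_p$, ranks add and minors are taken in each summand separately.
Hence, with $S_j=S\cap E(M_j)$,
\[
\mu_M(S)=\prod_{j}\mu_{M_j}(S_j),\qquad \lambda_M(S)=\sum_{j}\lambda_{M_j}(S_j).
\]
\end{description}

A matroid is \emph{free} if all sets are independent, and \emph{uniform} if all sets of size at most $r(M)$ are independent.
A \emph{partition matroid} is a direct sum of uniform matroids.
A matroid is \emph{nested} if there is a chain $A_1\subseteq\dots\subseteq A_m\subseteq E$ such that the independent sets are the sets $I$ admitting an injection $\varphi\colon I\to\{1,\dots,m\}$ with $e\in A_{\varphi(e)}$ for all $e\in I$.
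Uniform matroids are nested: take $r(M)$ copies of $E$.

\subsection{BDDs and ZDDs}\label{sec:dd}

The decision tree of $\F\subseteq2^E$ has a node $(i,X)$ for each $0\le i\le n$ and $X\subseteq E_i$.
For $i<n$, this node has label $e_{i+1}$, a \emph{0-arc} to $(i+1,X)$, and a \emph{1-arc} to $(i+1,X\cup\{e_{i+1}\})$.
A leaf $(n,X)$ is identified with the terminal $\top$ if $X\in\F$ and with the terminal $\bot$ otherwise.
Two rules are then applied for as long as possible.
\begin{description}
\item[(Sharing)] Merge two nodes that agree in their label and in the heads of both arcs.
\item[(Deletion)] Remove a redundant node, and send its incoming arcs to the head of its 0-arc.
For BDDs, a node is \emph{redundant} if its two arcs have the same head.
For ZDDs, it is redundant if its 1-arc ends in $\bot$.
\end{description}
The result, $\bdd(\F)$ or $\zdd(\F)$, does not depend on the order of the steps~\cite{Bryant,Minato}.

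The \emph{residuals} of $\F$ at level $i$ are the families $\{Y\subseteq E\setminus E_i: X\cup Y\in\F\}$ with $X\subseteq E_i$.
For a residual $\R$ at level $i<n$ and $e=e_{i+1}$, put
\[
\R_0=\{Y\in\R: e\notin Y\},\qquad \R_1=\{Y\setminus\{e\}: e\in Y\in\R\}.
\]
The families arising in this way are exactly the residuals at level $i+1$.
The next description of the nodes is well known (see~\cite{SW} and~\cite[Section 7.1.4]{Knuth}).

\begin{proposition}\label{prop:nodes}
The $i$th width of $\bdd(\F)$ (resp.\ $\zdd(\F)$) is the number of residuals $\R$ at level $i$ with $\R_0\ne\R_1$ (resp.\ $\R_1\ne\emptyset$).
\end{proposition}

\begin{proof}
Apply sharing from the bottom up.
At each level this leaves one node for each residual $\R$, with arcs to $\R_0$ and $\R_1$.
Then delete, from the bottom up, the nodes with $\R_0=\R_1$ (resp.\ $\R_1=\emptyset$); in particular, empty residuals are replaced by $\bot$.
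A deleted $\R$ is determined by $\R_0$.
By induction from the bottom, different residuals at one level therefore remain represented by different nodes.
Hence neither rule applies again.
\end{proof}

\section{Relations between the four representations}\label{sec:relations}

This section proves Theorem~\ref{thm:size}.
Let $N$ be a matroid on $E\setminus E_i$, and let $e=e_{i+1}$.
By (M2), the pair $(\R_0,\R_1)$ is as follows.
\begin{equation}\label{eq:table}
\renewcommand{\arraystretch}{1.25}
\begin{array}{l|c|c|c}
 & \R=\I(N) & \R=\B(N) & \\ \hline
e\text{ is a loop} & (\I(N\setminus e),\ \emptyset) & (\B(N\setminus e),\ \emptyset) & N\setminus e=N/e\\
e\text{ is a coloop} & (\I(N\setminus e),\ \I(N/e)) & (\emptyset,\ \B(N/e)) & N\setminus e=N/e\\
e\text{ is neither} & (\I(N\setminus e),\ \I(N/e)) & (\B(N\setminus e),\ \B(N/e)) & N\setminus e\ne N/e
\end{array}
\end{equation}

\begin{lemma}\label{lem:residual}
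The nonempty residuals of $\I(M)$ (resp.\ $\B(M)$) at level $i$ are exactly the families $\I(N)$ (resp.\ $\B(N)$), where $N$ runs over the minors of $M$ on $E\setminus E_i$.
\end{lemma}

\begin{proof}
This is clear for $i=0$.
In each of the six pairs in~\eqref{eq:table}, the nonempty entries are exactly the families of $N\setminus e$ and of $N/e$, which may coincide.
An empty residual gives only empty ones.
The claim follows by induction on $i$.
\end{proof}

\begin{theorem}\label{thm:count}
Among the minors of $M$ on $E\setminus E_i$, the $i$th width
\begin{itemize}
\item of $\bdd(\B(M))$ counts all of them,
\item of $\zdd(\B(M))$, and also of $\zdd(\I(M))$, counts those in which $e_{i+1}$ is not a loop,
\item of $\bdd(\I(M))$ counts those in which $e_{i+1}$ is not a coloop.
\end{itemize}
\end{theorem}

\begin{proof}
Use Proposition~\ref{prop:nodes}.
The empty residual is never counted, and the others correspond bijectively to the minors by Lemma~\ref{lem:residual}.
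In~\eqref{eq:table}, we have $\R_1=\emptyset$ exactly when $e$ is a loop.
We have $\R_0=\R_1$ exactly when $e$ is a coloop and we are in the column of $\I(N)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:size}]
Theorem~\ref{thm:count} gives the two inequalities and $|\zdd(\I(M))|=|\zdd(\B(M))|$, level by level.
Combined with (M3), it gives the two equalities involving $M^*$.
\end{proof}

\begin{remark}
The table also explains the transformations between diagrams for matroids found in~\cite[Section 3]{EIM}.
The columns of $\I(N)$ and $\B(N)$ differ only in the 0-arc at a coloop.
So moving each 0-arc that ends in $\bot$ to the head of the 1-arc turns the diagram of $\B(M)$ into that of $\I(M)$, up to further reduction in the BDD case.
By (M3), swapping the two arcs at every node turns $\bdd(\B(M))$ into $\bdd(\B(M^*))$ and $\zdd(\B(M))$ into $\bdd(\I(M^*))$.
\end{remark}

\section{Widths of the diagrams}\label{sec:width}

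By Theorem~\ref{thm:count}, each diagram for $M$ has $i$th width at most $\mu(E_i)$, so it remains to count minors.
Throughout this section, $S$ is a subset of $E$ and $T=E\setminus S$.

\subsection{Upper bounds in arbitrary orders}

\subsubsection{Related work}

Sekine, Imai, and Tani~\cite{SIT} identified the nodes of the BDD of spanning trees with minors of the graph.
Imai~\cite{Imai} surveys this approach, including its use for matroids.
The reduction of all four widths to counting minors and the use of (M4) are taken from~\cite{EIM}, where Lemma~4.8 also gives the case $\zdd(\I(M))$ of Theorem~\ref{thm:count}.
The set $G(X)$ below is the Gale basis of $M_X$, written in its classical greedy form~\cite{Gale,Edmonds}.
For nested matroids, the inclusions~\eqref{eq:sandwich} are the conclusion of the case analysis in~\cite[Theorem 4.7]{EIM}.

A class of matroids is \emph{strongly pigeonhole} if the number of families $\{Y\subseteq T: X\cup Y\in\I(M)\}$ with $X\subseteq S$ is bounded, throughout the class, by a function of $\lambda_M(S)$.
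By (M1), this number is at most $\mu_M(S)+1$.
Funk, Mayhew, and Newman~\cite[Proposition 3.5]{FMN} bounded it by $\lambda_M(S)+2$ for uniform matroids.

\subsubsection{Proof of Theorem~\ref{thm:width}}

Call a total order $\trianglelefteq$ on $E$ \emph{adapted} to $M$ if there are integers $c(F)$ such that
\begin{equation}\label{eq:adapted}
\I(M)=\{I\subseteq E: |I\cap F|\le c(F)\text{ for every final segment $F$ of $\trianglelefteq$}\}.
\end{equation}
This order need not be the order $\preceq$ of the diagrams.
The following description of nested matroids is standard.

\begin{lemma}\label{lem:adapted}
Every nested matroid has an adapted order.
Every order is adapted to a uniform matroid.
\end{lemma}

\begin{proof}
For a uniform matroid, take $c(F)=r(M)$.
For a nested matroid, order $E$ so that every $A_j$ is an initial segment, and put $c(J)=|\{j: A_j\cap J\ne\emptyset\}|$ for $J\subseteq E$.
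By Hall's theorem~\cite{Hall}, $I$ is independent if and only if $|J|\le c(J)$ for all $J\subseteq I$.
This condition gives $|I\cap F|\le c(I\cap F)\le c(F)$.
Conversely, suppose that $I$ satisfies the inequalities in~\eqref{eq:adapted}.
For nonempty $J\subseteq I$, the final segment $F$ starting at the first element of $J$ satisfies $|J|\le|I\cap F|\le c(F)=c(J)$.
\end{proof}

Given a total order $\trianglelefteq$ on $E$, the \emph{profile} of a minor $N$ on $T$ is the function $F\mapsto r_N(F\cap T)$ on the final segments.
The key lemma makes no assumption on the matroid or the order.

\begin{lemma}\label{lem:profile}
For every matroid $M$ and total order $\trianglelefteq$, the minors of $M$ on $T$ have at most $2^{\lambda(S)}$ different profiles and at most $\lambda(S)+1$ different ranks.
\end{lemma}

\begin{proof}
For $X\subseteq S$, add the elements of $T$ to $X$ one at a time, from last to first, and record those that raise the rank:
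\[
G(X)=\bigl\{t\in T: t\notin\cl(X\cup\{u\in T: u\vartriangleright t\})\bigr\}.
\]
For each final segment $F$, we have $|G(X)\cap F|=r(X\cup(F\cap T))-r(X)$.
By (M1), the set $G(X)$ thus determines the profile of $M_X$, and $|G(X)|=r(M_X)$.
Since closure is monotone,
\begin{equation}\label{eq:sandwich}
G(S)\subseteq G(X)\subseteq G(\emptyset).
\end{equation}
Finally, $|G(\emptyset)|-|G(S)|=r(T)-(r(M)-r(S))=\lambda(S)$.
This leaves at most $2^{\lambda(S)}$ choices for $G(X)$ and $\lambda(S)+1$ choices for its size.
\end{proof}

\begin{theorem}\label{thm:minors}
Let $\trianglelefteq$ be adapted to $M$.
Then $\mu(S)\le2^{\lambda(S)}$.
If $S$ is an initial segment of $\trianglelefteq$, then $\mu(S)\le\lambda(S)+1$.
\end{theorem}

\begin{proof}
Write a minor on $T$ as $N=M_X$ with $X$ independent.
By (M1) and~\eqref{eq:adapted}, a set $Y\subseteq T$ is independent in $N$ if and only if
\begin{equation}\label{eq:capacity}
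|Y\cap F|\le c(F)-|X\cap F|\quad\text{for every final segment }F.
\end{equation}
Any of the right-hand sides may be replaced by $r_N(F\cap T)$ without changing the solutions.
Indeed, independent sets of $N$ obey the new bound.
The new bound is also at most the old one, by~\eqref{eq:capacity} applied to a largest subset of $F\cap T$ that is independent in $N$.

Replacing all right-hand sides shows that $N$ is determined by its profile.
If $T$ is a final segment, replace only those with $F\supseteq T$.
They become $r(N)$.
The others equal $c(F)$, since there $F\subseteq T$ is disjoint from $X$.
So in this case $N$ is determined by its rank.
Now apply Lemma~\ref{lem:profile}.
\end{proof}

\begin{corollary}\label{cor:width}
If $M$ is uniform, then $\mu(S)\le\lambda(S)+1$.
If $M$ is a direct sum of nested matroids, then $\mu(S)\le2^{\lambda(S)}$.
\end{corollary}

\begin{proof}
Use Lemma~\ref{lem:adapted} and Theorem~\ref{thm:minors}.
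For the first claim, choose an order that starts with $S$.
For the second, multiply the bounds for the summands using (M4).
\end{proof}

A free matroid is uniform with $\lambda=0$, and a partition matroid is a direct sum of nested matroids.
Thus Corollary~\ref{cor:width} proves Theorem~\ref{thm:width}.

\subsection{Upper bounds in adapted orders}

To prove Theorem~\ref{thm:pw}, we show that every adapted order attains the pathwidth.
The proof cuts a minor $U_{k,2k}$ in half.
The same device underlies~\cite[Theorem 4.17]{EIM}, and Jose and Mayhew~\cite[Section 4]{JM} used such minors to bound branch-width from below.

\begin{lemma}\label{lem:pw}
If $S$ is an initial segment of an order adapted to $M$, then $\lambda(S)\le\pw(M)$.
\end{lemma}

\begin{proof}
Let $k=\lambda(S)$, and take a basis $B$ with $|B\cap T|=r(T)$.
Then $|B\cap T|\ge k$ and $|S\setminus B|=|S|+r(T)-r(M)\ge k$.
Choose $k$-element sets $P\subseteq S\setminus B$ and $Q\subseteq B\cap T$.
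By~\eqref{eq:adapted}, exchanging an element for an earlier one preserves independence.
All of $P$ precedes all of $Q$, so $(B\setminus Q)\cup W$ is independent for every $k$-element set $W\subseteq P\cup Q$.

Every total order on $E$ has an initial segment $D$ containing exactly $k$ of the $2k$ elements of $P\cup Q$.
Then $(B\cup P)\cap D$ and $(B\cup P)\setminus D$ are both independent.
Hence $\lambda(D)\ge|B\cup P|-r(M)=k$.
\end{proof}

\begin{theorem}\label{thm:good}
Let $M$ be a direct sum of nested matroids $M_1,\dots,M_p$.
Let $\preceq$ list their ground sets one after another, each in an adapted order.
Then all four diagrams for $M$ have width at most $\pw(M)+1$.
\end{theorem}

\begin{proof}
Let $S$ be an initial segment of $\preceq$.
There is an index $j$ such that every summand other than $M_j$ lies inside $S$ or inside $T$, and so contributes the factor $1$ in (M4).
The set $S_j=S\cap E(M_j)$ is an initial segment of an order adapted to $M_j$.
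By Theorem~\ref{thm:minors} and Lemma~\ref{lem:pw},
\[
\mu_M(S)=\mu_{M_j}(S_j)\le\lambda_{M_j}(S_j)+1\le\pw(M_j)+1\le\pw(M)+1.
\]
For the last step, restrict an optimal order of $M$ to $E(M_j)$ and use $\lambda_{M_j}(D\cap E(M_j))\le\lambda_M(D)$, which holds for all $D\subseteq E$ by (M4).
\end{proof}

This proves Theorem~\ref{thm:pw}.

\begin{remark}
In any matroid, the rank of $M_X$ drops by at most one when an element is added to $X$, so $\mu(S)\ge\lambda(S)+1$.
By Theorem~\ref{thm:count}, if $E\ne\emptyset$, then $\bdd(\B(M))$ has width at least $\pw(M)+1$ in every order.
Theorem~\ref{thm:good} is therefore exact for this diagram.
\end{remark}

\subsection{Application: lattice path matroids}\label{sec:lpm}

The bases of a \emph{lattice path matroid} correspond to the lattice paths between two bounding paths~\cite[Theorem 3.3]{BMN}.
In other words, $E$ carries a total order, and the bases are the sets $B$ of size $r(M)$ that obey given upper and lower bounds on $|B\cap D|$ for each initial segment $D$.

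\begin{theorem}\label{thm:lpm}
If $M$ is a lattice path matroid, then $\mu(S)\le4^{\lambda(S)}$ for every $S\subseteq E$.
In particular, the class of lattice path matroids is strongly pigeonhole.
\end{theorem}

\begin{proof}
A lower bound on $|B\cap D|$ is an upper bound on $|B\setminus D|$.
So the conditions can be written as $|B\cap F|\le c(F)$, where $F$ runs over the initial and final segments.
Let $N$ be a minor on $T$.
Lemma~\ref{lem:residual}, applied to an order that starts with $S$, gives $X\subseteq S$ such that
\[
\B(N)=\{Y\subseteq T: |Y|=r(N)\text{ and }|Y\cap F|\le c(F)-|X\cap F|\text{ for all such }F\}.
\]
Each right-hand side may be replaced by $\max_{Y\in\B(N)}|Y\cap F|=r_N(F\cap T)$.
Thus $N$ is determined by its profiles for the order of the paths and for the reverse order.
Apply Lemma~\ref{lem:profile} to both.
\end{proof}

Funk, Mayhew, and Newman~\cite[Section 9]{FMN} left open whether this class is strongly pigeonhole.
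Their Conjecture~9.1 also asks for an efficient way to compare two subsets of $S$.
The proof supplies one when the bounding paths are given.
Two sets $X,X'\subseteq S$ have the same independent extensions into $T$ exactly when both are dependent, or both are independent and $M_X$ and $M_{X'}$ have the same two profiles.
By (M1), this can be tested with $O(n)$ rank evaluations.

\begin{thebibliography}{99}

\bibitem{BMN}
J.~Bonin, A.~de~Mier, and M.~Noy.
Lattice path matroids: enumerative aspects and Tutte polynomials.
\emph{J. Combin. Theory Ser. A}, 104:63--94, 2003.

\bibitem{Bryant}
R.~E. Bryant.
Graph-based algorithms for Boolean function manipulation.
\emph{IEEE Trans. Comput.}, C-35:677--691, 1986.

\bibitem{Edmonds}
J.~Edmonds.
Matroids and the greedy algorithm.
\emph{Math. Programming}, 1:127--136, 1971.

\bibitem{EIM}
H.~Emoto, Y.~Iwamasa, and S.~Minato.
On the sizes of BDDs and ZDDs representing matroids.
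arXiv:2404.14670, 2024.

\bibitem{FMN}
D.~Funk, D.~Mayhew, and M.~Newman.
Tree automata and pigeonhole classes of matroids: II.
arXiv:1910.04361. Numbering follows the version of July 2021.

\bibitem{Gale}
D.~Gale.
Optimal assignments in an ordered set: an application of matroid theory.
\emph{J. Combin. Theory}, 4:176--180, 1968.

\bibitem{Hall}
P.~Hall.
On representatives of subsets.
\emph{J. London Math. Soc.}, 10:26--30, 1935.

\bibitem{Imai}
H.~Imai.
Computing the invariant polynomials of graphs, networks and matroids.
\emph{IEICE Trans. Inf. Syst.}, E83-D:330--343, 2000.

\bibitem{JM}
M.~M. Jose and D.~Mayhew.
Well-quasi-ordering in lattice path matroids.
arXiv:1806.10260, 2018.

\bibitem{Knuth}
D.~E. Knuth.
\emph{The Art of Computer Programming}, Volume 4A.
Addison-Wesley, 2011.

\bibitem{Minato}
S.~Minato.
Zero-suppressed BDDs for set manipulation in combinatorial problems.
In \emph{Proc. 30th Design Automation Conference}, pages 272--277, 1993.

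\bibitem{Oxley}
J.~Oxley.
\emph{Matroid Theory}, second edition.
Oxford University Press, 2011.

\bibitem{SIT}
K.~Sekine, H.~Imai, and S.~Tani.
Computing the Tutte polynomial of a graph of moderate size.
In \emph{Proc. ISAAC 1995}, LNCS 1004, pages 224--233, 1995.

\bibitem{SW}
D.~Sieling and I.~Wegener.
NC-algorithms for operations on binary decision diagrams.
\emph{Parallel Process. Lett.}, 3:3--12, 1993.

\end{thebibliography}

\end{document}
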